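\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tad}{t_{\rm ad}}
\newcommand{\tcon}{t_{\rm con}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Two Stages versus Full Adaptivity in Group Testing with Few Positive Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Group testing} asks for the identification of up to $d$ defective elements among $n$ by means of tests on pools. We consider deterministic, error-free algorithms that may receive at most $y$ positive responses, and ask how many stages they need in order to match fully adaptive algorithms. Let $\lambda=(d/y)\ln(n/d)$, and assume that $\lambda\to\infty$ and $\lambda\ln\lambda=o(y/d)$. By counting, at least $T=(y/e)(n/d)^{d/y}$ tests are necessary. We show that two-stage testing undergoes a phase transition: its optimal number of tests is $(1+o(1))T$ if $d=o(\lambda)$, and $(e+o(1))T$ if $\lambda=o(d)$. With three stages, $(1+o(1))T$ tests suffice for every $d$. We also prove an exact result. For fixed $d\geq2$, if a fixed fraction $\rho\leq d^{-50d}$ of the tests may be positive, then two stages attain the rate of the counting bound. An exponentially small $\rho$ cannot be replaced here by a merely small one, since the rate is not attained for $e^{-d/K}\leq\rho\leq e^{-K}$, where $K$ is an absolute constant. The lower bounds place no restriction on the pools. They follow from a sharp estimate on the number of members of a family with bounded unions that can be covered by a few of its members.
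\end{abstract}

\section{Introduction}

In {\em group testing} one has to find the defective members of a set of $n$ elements, knowing that there are at most $d$ of them. A test is applied to a subset of the elements, called a {\em pool}, and is positive exactly when the pool contains a defective. The problem was proposed by Dorfman \cite{dor} for blood screening, and is now studied in connection with molecular biology, multiple-access communication and fault detection \cite{dh}.

De Bonis \cite{db} considered applications, such as the search for leaking radioactive sources, in which every positive test harms the equipment or the operator. In her model an algorithm has two budgets, one of $t$ tests and one of $y$ positive responses. She observed that these must satisfy the {\em counting bound}
\begin{equation}\label{eq:count}
\binom nd\leq\sum_{i\leq y}\binom ti ,
\end{equation}
and gave adaptive and two-stage algorithms whose number of positive responses has the order of magnitude prescribed by (\ref{eq:count}). Damaschke \cite{dam} improved the adaptive algorithm, making the constant factor in its number of tests optimal in the limit. The number of tests depends on $y$ through the quantity $(n/d)^{d/y}$, so a constant factor in $y$ changes the exponent in the number of tests. Bounds on the order of $y$ therefore do not tell how many more tests are needed when only two stages are available.

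The same question has a long history in classical group testing, where positive responses are free. Two stages and $O(d\log(n/d))$ tests are enough \cite{dgv,dvps}, and randomized algorithms that may err can reach the counting bound in few stages \cite{dsm}. For deterministic algorithms, Vorobyev reached the counting bound with two stages for $d=2$ \cite{vor}, and with a few more stages for $d=3$ \cite{vor3}. In \cite{vor} he posed two problems: to reach it with two stages for larger $d$, and to prove a converse stronger than the counting bound. In this paper we solve the analogues of both problems for algorithms with few positive responses.

\subsection{Summary of results}

Let $t_r$ be the minimum number of tests of an $r$-stage algorithm that receives at most $y$ positive responses, and let $\tad$ be the same quantity for adaptive algorithms. Let $\tcon$ be the minimum for {\em conservative} two-stage algorithms \cite{ald}, that is, for those whose second stage tests individually every element not contained in a negative pool. The two-stage algorithms of \cite{db,dgv} are of this kind. We set
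$$\lambda=\frac dy\ln\frac nd,\qquad T=\frac ye\left(\frac nd\right)^{d/y}=ye^{\lambda-1},\qquad \gamma_d=\left(\frac d{d-1}\right)^{d-1}.$$
Note that $\gamma_d$ increases from $\gamma_2=2$ to $e$. We consider any sequence of parameters, with $d\geq2$ fixed or growing, such that
\begin{equation}\label{eq:regime}
\lambda\to\infty\qquad\mbox{and}\qquad \lambda\ln\lambda=o(y/d).
\end{equation}
This includes the range $d\ln^c(n/d)\leq y=o(d\ln(n/d))$, for any constant $c>1/2$. In Theorem \ref{thm:main} we prove that, under (\ref{eq:regime}),
$$\tad\sim t_3\sim T,\qquad \tcon\sim\gamma_dT,\qquad
t_2\sim\begin{cases}T&\mbox{if }d=o(\lambda),\\ eT&\mbox{if }\lambda=o(d).\end{cases}$$
Thus the power of two stages changes when the ratio $t/y$ becomes exponential in $d$. Well above this threshold two stages are as good as full adaptivity. Well below it, no second stage does better than individual testing, and a third stage saves a factor $e$.

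Slightly above the threshold there is no loss of rate at all. Let $h$ be the binary entropy function in nats. We prove in Theorem \ref{thm:exact} that for fixed $d\geq2$ and fixed $\rho\leq d^{-50d}$, two stages with $t$ tests and at most $\rho t$ positive responses suffice for
$$d\ln n=th(\rho)-O(\ln t).$$
By (\ref{eq:count}), no adaptive algorithm improves on this by more than the logarithmic term. On the other hand, the loss is linear in $t$ if $e^{-d/K}\leq\rho\leq e^{-K}$, for an absolute constant $K$ (Corollary \ref{cor:rate}).

The threshold has a simple informal explanation. Suppose that in the first stage each element enters about $w=y/d$ pools. The troublesome inputs are those in which $j$ defectives are hidden, in the sense that all of their pools contain other defectives. They can hide among $de^{\Theta(w)}$ elements, but by hiding they leave $jw$ positive responses unspent. Finding them takes of the order of $j^2w/\lambda$ positive responses in one stage, and $jw/\lambda$ in two stages. The second amount is always affordable. The first is affordable for all $j\leq d$ only if $d=O(\lambda)$.

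Our algorithms use a random first stage of constant weight and study the hypergraph of inputs consistent with its responses, as do \cite{vor,vor3}; see \cite{dsw,hyper} for earlier uses of this hypergraph. Finding most defectives first and the others afterwards is also a known strategy when errors are allowed \cite{sca}. The new point is that, for every input, the work left to the later stages can be charged to the unspent positive responses. A gap of a factor $e$ between upper and lower bounds appears in \cite{geb} as well, in a probabilistic model that limits the number of tests per element.

We leave open the asymptotic value of $t_2/T$ for $\lambda=\Theta(d)$, and the two-stage rate for $d^{-50d}<\rho\leq1/2$. In particular, we do not settle the classical problem. Our pools are obtained by the probabilistic method.

Section \ref{sec:def} contains the definitions, and Section \ref{sec:fam} the estimates on random families. The lower bounds are proved in Section \ref{sec:neg} and the matching algorithms are given in Section \ref{sec:alg}. Section \ref{sec:exact} is devoted to the exact result.

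\section{Adaptive and multistage group testing}\label{sec:def}

Throughout the paper $n\geq d\geq2$, all logarithms and entropies are natural, and $[m]=\{1,\ldots,m\}$.

\begin{definition}
A $(t,y)$-algorithm is a deterministic algorithm that identifies every set of at most $d$ defectives in $[n]$, and on each such input performs at most $t$ tests and receives at most $y$ positive responses. It has $r$ stages if its tests form $r$ batches, each depending only on the responses to the earlier batches. We denote by $t_r=t_r(d,n,y)$ the least $t$ for which an $r$-stage $(t,y)$-algorithm exists. The numbers $\tad$ and $\tcon$ are defined in the same way for arbitrary algorithms and for conservative two-stage algorithms.
\end{definition}

Clearly $\tad\leq t_3\leq t_2\leq\tcon$.

\begin{definition}
For $0<\rho\leq1/2$, let $n(t)$ be the largest $n$ such that $t_2(d,n,\lfloor\rho t\rfloor)\leq t$. The two-stage rate is $R_2(d,\rho)=\limsup_{t\to\infty}(d/t)\ln n(t)$.
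\end{definition}

We will often use the inequalities
$$\sum_{i\leq k}\binom mi\leq\left(\frac{em}k\right)^k\quad(1\leq k\leq m),\qquad q\ln\frac eq-q^2\leq h(q)\leq q\ln\frac eq .$$

\begin{lemma}[\cite{db}]\label{lem:count}
If $\lambda\geq1$, then $\tad\geq T$. Moreover, $R_2(d,\rho)\leq h(\rho)$.
\end{lemma}
\proof
Pad the response sequences with zeros to length $t$. Distinct inputs give distinct sequences of weight at most $y$, which proves (\ref{eq:count}). Since $\binom nd\geq e^{\lambda y}>2^y$, we have $t\geq y$ and $e^{\lambda y}\leq(et/y)^y$, that is, $t\geq T$. The second claim follows from $\sum_{i\leq\rho t}\binom ti\leq e^{th(\rho)}$.
\qed

\section{Families of sets and group testing}\label{sec:fam}

A stage of $m$ tests is described by a family $F_1,\ldots,F_n$ of subsets of $[m]$, where $F_x$ is the set of tests whose pool contains $x$. The members need not be distinct, and are counted with multiplicity. If $S$ is the set of defectives, the set of positive tests is $F(S)=\bigcup_{x\in S}F_x$. For $U\subseteq[m]$ we put
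$$P_U=\{x\,:\,F_x\subseteq U\},\qquad E_U=\{S\subseteq[n]\,:\,|S|\leq d,\ F(S)=U\}.$$
If $U$ is the set of positive tests, then $P_U$ consists of the elements not cleared by a negative pool, and $E_U$ consists of the inputs that are still possible. A family is {\em $d$-cover free} \cite{eff} if no member lies in the union of at most $d$ others. In that case $P_{F(S)}=S$ whenever $|S|\leq d$.

\subsection{Random uniform families}

In this subsection $F_1,\ldots,F_n$ are independent and uniformly distributed $w$-subsets of $[m]$. We call this the {\em random $w$-uniform family} on $[m]$. The first lemma is the disjointness lemma of Erd\H{o}s and Tetali \cite{et}.

\begin{lemma}\label{lem:disj}
Consider events $B_S$ indexed by non-empty sets $S\subseteq[n]$, where $B_S$ depends only on the members $F_x$ with $x\in S$. If $\sum_S\Pr(B_S)\leq\mu$ and $L\geq e^2\mu$, then the probability that $B_S$ occurs for at least $L$ pairwise disjoint sets $S$ is at most $e^{-L}$.
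\end{lemma}
\proof
Events indexed by disjoint sets are independent. With $l=\lceil L\rceil$, the probability is therefore at most $\mu^l/l!\leq(e\mu/l)^l\leq e^{-l}$.
\qed

\begin{lemma}\label{lem:pool}
Let $w\leq u\leq y\leq m\leq ye^{2\lambda-2}$. Consider a random $w$-uniform family of $N$ members on $[m]$, and suppose that $N\binom uw/\binom mw\leq\mu$. With probability at least $1-e^{-y}$, every $U$ with $|U|\leq u$ satisfies $|P_U|\leq e^2\mu+2\lambda y$.
\end{lemma}
\proof
By Lemma \ref{lem:disj}, a given $U$ violates the bound with probability at most $e^{-2\lambda y}$. There are at most $(em/y)^y\leq e^{(2\lambda-1)y}$ sets $U$.
\qed

The next lemma controls the structure of $E_U$ in terms of the amount by which $|U|$ falls short of its maximum value $dw$.

\begin{lemma}\label{lem:ext}
Let $0<\Delta\leq dw$, and let $U\subseteq[m]$ satisfy $dw-\Delta\leq|U|\leq dw$. Put $\mu_0=1$ and
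$$\mu_j=\binom nj\binom mw^{-j}j^{jw}\left(\frac{edw}\Delta\right)^{\Delta},\qquad 1\leq j\leq d.$$
Let $J_1,\ldots,J_M\subseteq\{0,\ldots,d\}$. The expected number of sequences $S_1,\ldots,S_M\in E_U$ such that $|S_i\setminus(S_1\cup\cdots\cup S_{i-1})|\in J_i$ for all $i$ is at most
$$(eM)^{dM}\prod_{i=1}^M\sum_{j\in J_i}\mu_j .$$
\end{lemma}
\proof
Fix $S_1,\ldots,S_{i-1}$ and reveal the members associated with their elements. The part $Q$ of $S_i$ lying in $S_1\cup\cdots\cup S_{i-1}$ can be chosen in at most $\sum_{l\leq d}\binom{Md}l\leq(eM)^d$ ways. It is enough to show that, for given $Q$ and $1\leq j\leq d-|Q|$, the expected number of ways to complete $Q$ to a set in $E_U$ by $j$ new elements is at most $\mu_j$.

The $j$ new members must lie in $U$ and must cover $V=U\setminus F(Q)$. We have $|V|\geq dw-\Delta-(d-j)w=jw-\Delta$. View the new members as a set of $jw$ pairs in $U\times[j]$. Such a set is obtained by choosing one pair for each point of $V$, and then $l=jw-|V|\leq\Delta$ further pairs. If $l<0$ this is impossible. Otherwise the number of possibilities is at most
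$$j^{|V|}\binom{jdw}l\leq j^{jw}\left(\frac{edw}\Delta\right)^\Delta,$$
because $(edw/l)^l$ increases for $0<l\leq dw$. Each possibility has probability $\binom mw^{-j}$, and the new elements can be chosen in at most $\binom nj$ ways.
\qed

\section{Negative results}\label{sec:neg}

\subsection{Covering many members of a family with bounded unions}

Suppose that all unions of $d$ members of a family on $[t]$ have size at most $y$, and let $\Lambda=\ln(t/y)$. By the pigeonhole principle one of these unions contains $N$ members, with $\ln(n/N)\leq(y/d)(\Lambda+1)$. The following theorem replaces the term $1$ by a smaller constant. Put
$$c_k=1-\ln\gamma_k,\qquad\mbox{so that}\qquad 0<c_k\leq1/k .$$
The proof uses conditionally independent copies of a random member, a device familiar from entropy proofs of Sidorenko's inequality for trees \cite{kr,sze}.

\begin{theorem}\label{thm:cover}
Let $F_1,\ldots,F_n\subseteq[t]$, and suppose that every union of at most $d$ members has size at most $y$. Let $k\geq2$ and $g\geq1$ be integers with $d/2\leq kg\leq d$, and assume that $\Lambda=\ln(t/y)$ satisfies $\Lambda\geq\max\{6,\,4k\ln(e\Lambda^2)\}$. Then some union of at most $kg$ members contains $N$ members, where
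$$\ln\frac nN\leq\frac yd\left(\Lambda+\ln\frac d{kg}+c_k+\frac{22k^2}\Lambda\right).$$
\end{theorem}
\proof
Let $N$ be the largest number of members contained in a union of at most $kg$ members. Let $X=(x_1,\ldots,x_g)$ be uniform in $[n]^g$, and put $C=F_{x_1}\cup\cdots\cup F_{x_g}$ and $p_i=\Pr(i\in C)$. Call a point $i\in[t]$ {\em light} if $p_i\leq\Lambda^{-2}$, and {\em heavy} otherwise. Let $v$ and $b$ be the sums of the $p_i$ over the light and the heavy points, respectively. Put $D=d/g\in[k,2k]$ and $s=y/D$.

We first use the bound on the unions. The union of $d$ independent random members contains $i$ with probability $1-(1-p_i)^D$. This is at least $Dp_i(1-k\Lambda^{-2})$ for light $i$, and at least $p_i$ for every $i$. Hence $Dv(1-k\Lambda^{-2})+b\leq y$, which gives
\begin{equation}\label{eq:v}
v-s\leq-\frac bD+\frac{2ks}{\Lambda^2}.
\end{equation}
Let $Z$ be the set of heavy points of $C$. By subadditivity, its entropy satisfies
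\begin{equation}\label{eq:Z}
H(Z)\leq b\ln(e\Lambda^2)\leq\frac{b\Lambda}{2D}.
\end{equation}

Next we construct a random cover of $C$. Let $\chi$ color the light points of $C$ independently and uniformly with $k$ colors, and let $C_1,\ldots,C_k$ be the color classes. Given $(X,\chi)$, choose sets $A_1,\ldots,A_k$ independently, drawing $A_j$ from the conditional distribution of $C$ given $(Z,C_j)$. Write $A=(A_1,\ldots,A_k)$. Each $A_j$ is a union of at most $g$ members and contains $Z\cup C_j$. Therefore $C\subseteq A_1\cup\cdots\cup A_k$, and given $A$ there are at most $N^g$ possible values of $X$. In terms of mutual information,
\begin{equation}\label{eq:info}
g\ln\frac nN\leq I(X;A)=I(X,\chi;A)-H(\chi\mid X)+H(\chi\mid X,A).
\end{equation}

We estimate the three terms. The $A_j$ are independent given $(X,\chi)$, and $(A_j,Z,C_j)$ is distributed as $(C,Z,C_1)$. Hence
$$I(X,\chi;A)\leq H(Z)+\sum_{j=1}^k\bigl(H(A_j\mid Z)-H(A_j\mid Z,C_j)\bigr)=H(Z)+kI(C;C_1\mid Z).$$
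By subadditivity and concavity, $H(C_1)\leq(v/k)\ln(ekt/v)$. Also $H(C_1\mid C)=vh(1/k)$ and $kh(1/k)=\ln(k\gamma_k)$. It follows that
$$kI(C;C_1\mid Z)\leq v\left(\ln\frac tv+c_k\right).$$
The second term is $H(\chi\mid X)=v\ln k$. For the third, let $M_i$ be the number of sets $A_j$ containing $i$. Given $(X,A)$, a light point $i\in C$ has at most $M_i$ possible colors, and $\ln M_i\leq M_i-1$. Summing over these points we get
$$H(\chi\mid X,A)\leq ka,\qquad\mbox{where}\quad a=\E\,\bigl|(A_1\cap C)\setminus(Z\cup C_1)\bigr| .$$
Thus (\ref{eq:info}) yields
\begin{equation}\label{eq:first}
g\ln\frac nN\leq H(Z)+\phi(v)+ka,\qquad\mbox{where}\quad\phi(x)=x\left(\ln\frac t{kx}+c_k\right).
\end{equation}

It remains to show that the overlap $a$ is small. We may assume that $g\ln(n/N)>s\Lambda$, since $s/g=y/d$ and otherwise the theorem holds. We need the inequality
\begin{equation}\label{eq:h}
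h(q)\leq\Lambda q-\frac\Lambda2q^2+2e^{-\Lambda},\qquad0\leq q\leq1 .
\end{equation}
For $q\leq1/\Lambda$ it follows from $h(q)+\Lambda q^2/2\leq q\ln(e^{3/2}/q)\leq\Lambda q+e^{1/2-\Lambda}$. For $q>1/\Lambda$ it follows from $h(q)\leq q\ln(e\Lambda)\leq\Lambda q/2$.

Let $q_i=\Pr(i\in C\mid Z,C_1)$, and let the following sums range over the light points outside $C_1$. Given $(Z,C_1)$, the sets $A_1$ and $C$ are independent and identically distributed. So $\E\sum q_i^2=a$, while $\E\sum q_i=v-v/k$. Since $te^{-\Lambda}=y$, subadditivity and (\ref{eq:h}) give
$$H(C_1)\leq\frac{\Lambda v}k+2y,\qquad H(C\mid Z,C_1)\leq\Lambda\left(v-\frac vk\right)-\frac{\Lambda a}2+2y .$$
Given $C$ there are at most $N^g$ possible values of $X$. Therefore
$$s\Lambda<g\ln\frac nN\leq H(C)\leq H(Z)+\Lambda v-\frac{\Lambda a}2+4y .$$
By (\ref{eq:v}), (\ref{eq:Z}) and $y\leq2ks$, we obtain $\Lambda a/2\leq2ks/\Lambda+8ks$, whence $a\leq20ks/\Lambda$.

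Finally, $\phi$ is concave, $\phi(s)=s(\Lambda+\ln(D/k)+c_k)$, and $\Lambda/2\leq\phi'(s)\leq2\Lambda$. From (\ref{eq:v}) and (\ref{eq:Z}) we get
$$H(Z)+\phi(v)\leq H(Z)+\phi(s)+\phi'(s)(v-s)\leq\phi(s)+\frac{4ks}\Lambda .$$
Substituting in (\ref{eq:first}) and dividing by $g$ proves the theorem.
\qed

We point out a conflict with the arXiv version of \cite{db}. Theorem 7 there asserts the existence of families with unions of size at most $y$, in which a union of $d$ members contains fewer than $d+p$ members, and with $\ln n\geq\frac p{p+d}\cdot\frac yd(\Lambda+1)-O(1)$. By Theorem \ref{thm:cover} with $k=d$ and $g=1$, this cannot hold when $\Lambda$, then $p$, and then $y$ are taken large. The proof in \cite{db} bounds a factor $(1-z^d)^a$ by $1-z^d$, which fails for $a=0$. The order of magnitude of the two-stage result of \cite{db} is not in question, and we make no use of that theorem.

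\subsection{Lower bounds for two-stage algorithms}

To handle an arbitrary second stage we need a bound for non-adaptive algorithms. It is essentially Theorem 5 of \cite{db}, and rests on the own-subset argument of \cite{eff}. We include the short proof.

\begin{lemma}\label{lem:sep}
Let $G_1,\ldots,G_N\subseteq[t]$ and $j\geq1$. Suppose that the unions indexed by the sets of at most $2j$ indices are distinct and have size at most $y\leq t$. Then $N\leq j+(et/s)^s$, where $s=\lceil y/j^2\rceil$.
\end{lemma}
\proof
We may assume $N>j$. Select $j-1$ members, each time one that adds the largest number of new points, and let $W$ be their union. Any other member $G_x$ satisfies $j|G_x\setminus W|\leq|W\cup G_x|\leq y$. So $G_x\setminus W$ can be split into at most $j$ non-empty parts of size at most $s$. If every part were contained in another member, then $G_x$ would lie in a union of at most $2j-1$ others, and adding $G_x$ would not change that union. Hence some part is contained in $G_x$ only. These parts are distinct for distinct $x$, and there are at most $(et/s)^s$ of them.
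\qed

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $K$ with the following property. If a two-stage $(t,y)$-algorithm exists and $\Lambda=\ln(t/y)$ satisfies $K\leq\Lambda\leq d/K$, then
$$\ln\frac nt\leq\frac yd(\Lambda+\eps)+2 .$$
\end{theorem}
\proof
Fix $k\geq5$ such that $\ln\frac k{k-2}+\frac1k<\eps/2$, and let $j=\lfloor d/k\rfloor$ and $g=\lfloor(d-2j)/k\rfloor$. Note that $d\geq K^2$, and that $kg/d\to1-2/k$ as $d\to\infty$. If $K$ is large, Theorem \ref{thm:cover} applies to the first stage. It gives a set $Q$ of at most $d-2j$ elements such that $N=|P_{F(Q)}|$ satisfies
\begin{equation}\label{eq:N}
\ln\frac nN\leq\frac yd\left(\Lambda+\frac{3\eps}4\right).
\end{equation}

Consider the inputs $Q\cup S$, where $S\subseteq P_{F(Q)}\setminus Q$ and $|S|\leq2j$. They all give the same responses in the first stage, so one second stage must distinguish them. Only pools disjoint from $Q$ can do so. These pools define a family on $P_{F(Q)}\setminus Q$ that satisfies the hypotheses of Lemma \ref{lem:sep}. Hence $N\leq d+j+(et/s)^s$.

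We have $d\leq t$, because there are at least $2^d$ inputs. From $\max\{1,y/j^2\}\leq s\leq1+y/j^2$ and $j\geq d/(2k)$ we get
$$s\ln\frac{et}s\leq\ln(et)+\frac y{j^2}\ln\frac{etj^2}y\leq\ln(et)+\frac yd\cdot\frac{4k^2(\Lambda+1+2\ln d)}d .$$
The last fraction is at most $\eps/4$ for large $K$. Thus $N\leq(2+e)\,t\,e^{\eps y/(4d)}$, and the theorem follows from (\ref{eq:N}).
\qed

\begin{corollary}\label{cor:lower}
Assume (\ref{eq:regime}). Then $\tcon\geq(\gamma_d-o(1))T$. If moreover $\lambda=o(d)$, then $t_2\geq(e-o(1))T$.
\end{corollary}
\proof
If $t=\Theta(T)$, then $\ln(t/d)=\lambda+\ln(y/d)+O(1)=o(y/d)$, and so
\begin{equation}\label{eq:nt}
\ln\frac nt=\frac yd(\lambda-o(1)).
\end{equation}
Fix $\eps>0$. For $t=\lceil e^{1-2\eps}T\rceil$ we have $\Lambda=\lambda-2\eps+o(1)$. If $\lambda=o(d)$, then (\ref{eq:nt}) and Theorem \ref{thm:lower} show that eventually no two-stage $(t,y)$-algorithm exists. This proves the second claim.

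For the first claim take $t=\lceil e^{-2\eps}\gamma_dT\rceil$, so that $\Lambda=\lambda-c_d-2\eps+o(1)$. Apply Theorem \ref{thm:cover} to the first stage of a conservative $(t,y)$-algorithm. The $N$ covered elements are tested individually on some input, so $N\leq t$. By passing to a subsequence we may assume that $d$ is constant or tends to infinity. In the former case take $k=d$ and $g=1$. In the latter take a fixed $k\geq\max\{2,1/\eps\}$ and $g=\lfloor d/k\rfloor$. In both cases $\ln(n/t)\leq(y/d)(\lambda-\eps+o(1))$, contradicting (\ref{eq:nt}).
\qed

\begin{corollary}\label{cor:rate}
There is an absolute constant $K$ such that $R_2(d,\rho)\leq h(\rho)-\rho/2$ whenever $e^{-d/K}\leq\rho\leq e^{-K}$.
\end{corollary}
\proof
Take $K\geq2$ larger than the constant of Theorem \ref{thm:lower} for $\eps=1/4$. That theorem gives $R_2(d,\rho)\leq\rho(\ln(1/\rho)+1/4)$, while $h(\rho)\geq\rho(\ln(1/\rho)+3/4)$ for $\rho\leq1/4$.
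\qed

\section{Asymptotically optimal algorithms}\label{sec:alg}

In this section we assume (\ref{eq:regime}) and fix $0<\eps\leq1/2$. All inequalities are claimed far enough along the sequence of parameters.

The first stage is given by a random $w$-uniform family on $[m]$, where $w\leq y/d$, $w\sim y/d$, and $m=\lceil cT\rceil$ with $c=\Theta(1)$. Put $\nu=n/\binom mw$. By Stirling's formula,
$$\ln\binom mw=w\ln\frac{em}w-o(w)\geq w(\lambda+\ln(cd))-o(w).$$
Since $\ln(n/d)=\lambda y/d$, it follows that
\begin{equation}\label{eq:nu}
\ln\frac\nu d\leq\lambda\left(\frac yd-w\right)-w\ln(cd)+o(w).
\end{equation}

\subsection{Conservative two-stage algorithms}

The following is the usual random coding argument for list-decoding superimposed codes \cite{dr,dvps}, carried out for our parameters.

\begin{lemma}\label{lem:con}
It holds that $\tcon\leq(\gamma_d+o(1))T$.
\end{lemma}
\proof
Take $w=\lfloor y/d\rfloor-1$ and $c=e^\eps\gamma_d$. We have $\binom{dw}w\leq e^{dwh(1/d)}=(d\gamma_d)^w$, so (\ref{eq:nu}) gives $\nu\binom{dw}w\leq de^{-\eps w+o(w)}\leq d$. By Lemma \ref{lem:pool} with $u=dw$, some first stage always leaves at most $e^2d+2\lambda y=o(T)$ elements uncleared. The resulting algorithm performs at most $(e^\eps\gamma_d+o(1))T$ tests and receives at most $dw+d\leq y$ positive responses. Since $\eps$ is arbitrary, the lemma follows.
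\qed

\subsection{Algorithms with two and three stages}

We now take
$$w=\left\lfloor\left(1-\frac\eps\lambda\right)\frac yd\right\rfloor,\qquad m=\lceil e^{3\eps}T\rceil,\qquad M=\lceil\lambda^3\rceil,$$
and fix a constant $\kappa\geq1$ with $\eps\kappa\geq2(1+\ln\kappa)$. With so few tests, too many elements may remain uncleared for individual testing. However, the next lemma shows that, apart from a small set of suspects, the number of defectives is at most proportional to the number of unspent positive responses.

\begin{lemma}\label{lem:first}
There is a $w$-uniform family of $n$ members on $[m]$ such that the following hold for every $U\subseteq[m]$ with $|U|\leq dw$.
\begin{itemize}
\item[(a)] $|P_U|\leq de^{2w}$.
\item[(b)] There is a set $X_U$ of at most $Md$ elements such that $|S\setminus X_U|\leq\kappa(y-|U|)/w$ for all $S\in E_U$.
\end{itemize}
\end{lemma}
\proof
We show that the random family has both properties with probability $1-o(1)$. Here $\lambda(y/d-w)\leq(\eps+o(1))w$, so (\ref{eq:nu}) gives
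\begin{equation}\label{eq:nu2}
e\nu\leq d\,(e^{-\eps}/d)^w .
\end{equation}
Hence $\nu\binom{dw}w\leq de^w$. Since $e^2de^w+2\lambda y\leq de^{2w}$, property (a) follows from Lemma \ref{lem:pool}.

To prove (b), fix $U$ and put $\Delta=y-|U|$ and $a=\Delta/w$. Note that $\Delta\geq\eps y/\lambda$ and $|U|\geq dw-\Delta$. If $\kappa a>d$, take $X_U=\emptyset$. Otherwise Lemma \ref{lem:ext} applies. Let $\psi(x)=x\ln(ed/x)$, which increases on $(0,d]$. By (\ref{eq:nu2}),
$$\binom nj\binom mw^{-j}j^{jw}\leq\left(\frac{e\nu}j\,j^w\right)^j\leq\left(\Bigl(\frac jd\Bigr)^{w-1}e^{-\eps w}\right)^j\leq e^{-\eps w\psi(j)} .$$
Thus $\ln\mu_j\leq w(\psi(a)-\eps\psi(j))$. Since $\kappa a\leq d$, we have $\ln(ed/a)\leq(1+\ln\kappa)\ln(ed/(\kappa a))$. By the choice of $\kappa$, this gives $\eps\psi(\kappa a)\geq2\psi(a)$. Consequently
$$\mu_j\leq e^{-w\psi(a)}\leq e^{-\Delta}\qquad\mbox{for }\kappa a\leq j\leq d .$$

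Start with $X_U=\emptyset$, and add to $X_U$ any $S\in E_U$ with $|S\setminus X_U|\geq\kappa a$, as long as there is one. By Lemma \ref{lem:ext}, the probability that this can be done $M$ times is at most
$$\left(d(eM)^de^{-\Delta}\right)^M\leq e^{-M\Delta/2}\leq e^{-\eps\lambda^2y/2},$$
where we used $d\ln M=O(d\ln\lambda)=o(y/\lambda)$. There are only $e^{O(\lambda y)}$ sets $U$, and (b) follows.
\qed

\begin{theorem}\label{thm:main}
Let $n$, $d\geq2$ and $y$ satisfy (\ref{eq:regime}). Then
\begin{itemize}
\item[(i)] $\tad\sim t_3\sim T$;
\item[(ii)] $t_2\sim T$ if $d=o(\lambda)$, and $t_2\sim eT$ if $\lambda=o(d)$;
\item[(iii)] $\tcon\sim\gamma_dT$.
\end{itemize}
\end{theorem}
\proof
In view of Lemma \ref{lem:count}, Corollary \ref{cor:lower} and Lemma \ref{lem:con}, it remains to prove the upper bound $(1+o(1))T$ for three stages, and for two stages when $d=o(\lambda)$.

Use the family of Lemma \ref{lem:first} in the first stage. Let $U$ be the set of positive tests and let $\Delta=y-|U|$. The second stage tests the elements of $X_U$ individually. In parallel, it tests the $N\leq de^{2w}$ elements of $P_U\setminus X_U$ according to a $w'$-uniform family on $[m']$, where
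$$w'=\left\lfloor\frac w{2\kappa}\right\rfloor,\qquad m'=\lceil ye^{\lambda/2}\rceil=o(T).$$
By property (b), at most $w'\kappa\Delta/w\leq\Delta/2$ of these $m'$ tests are positive. To choose the family, observe that a random $w'$-subset of $[m']$ lies in a given set of size at most $y$ with probability at most $(y/m')^{w'}\leq e^{-\lambda w'/2}$.

Suppose that three stages are available. Since $Ne^{-\lambda w'/2}\leq d$, Lemma \ref{lem:pool} with $u=y$ provides a family that always leaves at most $e^2d+2\lambda y$ of the $N$ elements uncleared. The third stage tests them individually.

Suppose instead that $d=o(\lambda)$. Then $N\leq e^{3w}$, and the random family fails to be $d$-cover free with probability at most $N^{d+1}e^{-\lambda w'/2}<1$. With a $d$-cover free family, the second stage already identifies all defectives.

In both algorithms each element is tested individually at most once after the first stage. The number of positive responses is therefore at most $|U|+\Delta/2+d$. This is at most $y$, because $\Delta\geq\eps y/\lambda\geq2d$. The number of tests is at most $m+Md+m'+O(\lambda y)=(e^{3\eps}+o(1))T$, and $\eps$ is arbitrary.
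\qed

\section{Optimal two-stage group testing}\label{sec:exact}

The algorithms of Section \ref{sec:alg} give up a factor $e^{3\eps}$ in the first stage. To attain the counting bound exactly we go in the opposite direction. We make the first stage slightly too short to determine a typical input, and show that the second stage can finish the search without waste.

\begin{theorem}\label{thm:exact}
Let $d\geq2$ and $0<\rho\leq d^{-50d}$. There is a constant $B=B(d,\rho)$ such that, for all sufficiently large $t$, a two-stage $(t,\lfloor\rho t\rfloor)$-algorithm exists for
$$n=\lfloor t^{-B}e^{th(\rho)/d}\rfloor$$
elements. In particular, $R_2(d,\rho)=h(\rho)$.
\end{theorem}

In the rest of the section $t$ is large, and implied constants depend only on $d$ and $\rho$. Put $\Lambda=\ln(1/\rho)$ and $\eta=\sqrt\rho$, and define $p$ by $(1-p)^d=1-\rho$. Then $\rho\leq dp\leq\rho(1+\rho)$. Let
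$$y=\lfloor\rho t\rfloor,\qquad m=\lfloor(1-\eta)t\rfloor,\qquad m'=t-m,\qquad w=\lfloor pm\rfloor .$$
The first stage uses the random $w$-uniform family on $[m]$. If it receives $u\leq dw$ positive responses, the second stage is left with $m'$ tests and $y'=y-u$ positive responses. Since $dw\leq\rho t(1-\eta/2)$, we have
\begin{equation}\label{eq:yprime}
\rho\eta t/2-1\leq y'\leq y\leq\eta m' .
\end{equation}

The following lemma will imply that, for every value of $u$, the expected number of $d$-sets in $E_U$ is at most the number of response vectors available to the second stage.

\begin{lemma}\label{lem:key}
For every $U\subseteq[m]$ of size $u\leq dw$,
$$\Pr(F_1\cup\cdots\cup F_d=U)\leq t^{O(1)}e^{-th(\rho)}\binom{m'}{y-u}.$$
\end{lemma}
\proof
Let $z_0=p/(1-p)$ and $\sigma_0=\rho/(1-\rho)$, so that $\sigma_0=(1+z_0)^d-1\geq dz_0$. For real $s$ put $z=z_0e^s$, $\sigma=\sigma_0e^s$ and
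$$\Phi(s)=u\ln\bigl((1+z)^d-1\bigr)-dw\ln z-m'\ln(1+\sigma)+y'\ln\sigma .$$
The number of $d$-tuples of sets with union $U$ and total size $dw$ is the coefficient of $z^{dw}$ in $((1+z)^d-1)^u$. It is therefore at most $((1+z)^d-1)^uz^{-dw}$, for every $z>0$.

Let $s^*$ be the value of $s$ for which $\sigma=y'/(m'-y')$. By (\ref{eq:yprime}), $s^*=O(1)$ and $\sigma\leq1$ at $s^*$. For this $\sigma$ we have $\binom{m'}{y'}\geq(1+\sigma)^{m'}\sigma^{-y'}/(m'+1)$. Hence
$$\Pr(F_1\cup\cdots\cup F_d=U)\leq(m'+1)\binom mw^{-d}e^{\Phi(s^*)}\binom{m'}{y'}.$$
Since $w=pm+O(1)$, Stirling's formula gives $\binom mw^d\geq t^{-O(1)}(1+\sigma_0)^mz_0^{-dw}$. So
$$\binom mw^{-d}e^{\Phi(0)}\leq t^{O(1)}\sigma_0^y(1+\sigma_0)^{-t}\leq t^{O(1)}e^{-th(\rho)} .$$
It remains to prove that $\Phi(s^*)\leq\Phi(0)+O(1)$.

Let $W$ be a binomial variable with parameters $d$ and $z/(1+z)$, conditioned to be positive. Then
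$$\Phi'(s)=u\,\E W-dw-\frac{m'\sigma}{1+\sigma}+y',\qquad\Phi''(s)=u\,{\rm Var}\,W-\frac{m'\sigma}{(1+\sigma)^2}.$$
Between $0$ and $s^*$ we have $dz\leq\sigma\leq1$, and therefore
$${\rm Var}\,W\leq\E(W-1)^2\leq\E\,W(W-1)=\frac{d(d-1)z^2(1+z)^{d-2}}{(1+z)^d-1}\leq dz\,e^{dz}\leq3\sigma .$$
As $u\leq\eta m'\leq m'/12$, the function $\Phi$ is concave on this interval. Thus $\Phi(s^*)\leq\Phi(0)+s^*\Phi'(0)$. At $s=0$ we have $\E W=dp/\rho$, so
$$\Phi'(0)=\left(\frac{dp}\rho-1\right)(u-\rho m)+O(1)=\left(\frac{dp}\rho-1\right)(\rho m'-y')+O(1).$$
Now $dp\geq\rho$, and $s^*$ has the sign of $y'-\rho m'$. Hence $s^*\Phi'(0)\leq O(1)$, as required.
\qed

Having enough response vectors is not sufficient by itself, because the tests must be pools of elements. For large $U$ we will see that the hypergraph $E_U$ splits into small connected components, and then any assignment of response vectors to the components can be realized. For smaller $U$ there are positive responses to spare.

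\medskip
\noindent{\bf Proof of Theorem \ref{thm:exact}.}
We have $\ln n\leq tp(\Lambda+1)$ and
$$\ln\binom mw=mh(p)-O(\ln t)\geq mp(\Lambda+\ln d+1-2\rho)-O(\ln t).$$
Since $2\eta(\Lambda+1)+2\rho<1/(10d)$, it follows that $n/\binom mw\leq d^{-w}e^{w/(10d)}$. The numbers in Lemma \ref{lem:ext} therefore satisfy
\begin{equation}\label{eq:mu}
\mu_j\leq\left(\frac jd\right)^{jw}e^{w/10}\left(\frac{edw}\Delta\right)^\Delta,\qquad1\leq j\leq d .
\end{equation}
Put $a_0=1/(20\ln d)$, and note that $\ln(ed/a_0)\leq7\ln d$. Fix $U\subseteq[m]$ with $u=|U|\leq dw$. We show that, except with probability $2e^{-t}$, there is a second stage that identifies every $S\in E_U$ with $m'$ tests and at most $y'$ positive responses. Since there are at most $2^t$ sets $U$, this proves the theorem.

\medskip
{\em Case 1: $u\geq(d-a_0)w$.} Since $u>(d-1)w$, all sets in $E_U$ have exactly $d$ elements. Take $\Delta=a_0w$. For $1\leq j\leq d-1$ we have $j\ln(d/j)\geq\ln2$, because the left-hand side is concave and the inequality holds at both ends. By (\ref{eq:mu}),
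$$\mu_j\leq2^{-w}e^{w/10+7w/20}\leq e^{-w/5}\quad(1\leq j\leq d-1),\qquad\mu_d\leq e^w .$$
Regard $E_U$ as a hypergraph without isolated vertices. If a component has more than $Md$ vertices, then there are edges $S_1,\ldots,S_M$ such that each $S_i$ with $i\geq2$ meets the union of its predecessors without being contained in it. By Lemma \ref{lem:ext}, this has probability at most $(eM)^{dM}e^w(de^{-w/5})^{M-1}$. As $w=\Omega(t)$, we can choose a constant $M$ for which this bound is below $e^{-t}$.

Distinct components contain disjoint edges. By Lemmas \ref{lem:disj} and \ref{lem:key}, except with probability $e^{-t}$ the number of components is at most
$$t^{O(1)-Bd}\binom{m'}{y'}+t\leq\binom{m'-Md}{y'-d}.$$
The inequality holds for a large enough constant $B$. Indeed, by (\ref{eq:yprime}), the two binomial coefficients are exponentially large in $t$ and differ by a bounded factor.

Now label the components with distinct $(y'-d)$-subsets of a set of $m'-Md$ tests, and put all vertices of a component in the pools of its label. Number the vertices of each component with distinct integers in $[Md]$, and let the $i$-th of the remaining $Md$ pools consist of all vertices numbered $i$. The defectives lie in a single component. The first group of tests returns its label, and the second returns the numbers of the defectives in it. Exactly $(y'-d)+d=y'$ responses are positive.

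\medskip
{\em Case 2: $u<(d-a_0)w$.} Take $\Delta=dw-u$, so that $a_0w<\Delta\leq y'$. Then $w/10\leq2\Delta\ln d$ and $edw/\Delta\leq d^7$, and (\ref{eq:mu}) gives $\mu_j\leq d^{9\Delta}$ for all $j$. Lemma \ref{lem:ext} with $M=t$ and $J_i=\{0,\ldots,d\}$ yields
$$\E\,|E_U|^t\leq\left((et)^d(d+1)d^{9\Delta}\right)^t .$$
Since $\Delta=\Omega(t)$, Markov's inequality shows that $|E_U|\leq d^{10\Delta}$ except with probability $e^{-t}$.

For the second stage take a random $w'$-uniform family on $[m']$, with $w'=\lfloor\Delta/d\rfloor$. It produces at most $\Delta\leq y'$ positive responses. Given two distinct sets in $E_U$, pick an element $x$ that belongs to only one of them. The two sets give the same responses only if the member associated with $x$ lies in the union associated with the other set. By (\ref{eq:yprime}), this has probability at most $(y/m')^{w'}\leq e^{-\Lambda w'/2}\leq d^{-25(\Delta-d)}$. The expected number of pairs with the same responses is thus at most $d^{20\Delta-25(\Delta-d)}<1$. Hence some second stage distinguishes all sets in $E_U$.

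\medskip
This proves the existence of the algorithm, and so $R_2(d,\rho)\geq h(\rho)$. Equality follows from Lemma \ref{lem:count}.
\qed

\begin{thebibliography}{99}
\bibitem{ald} M. Aldridge, Conservative two-stage group testing in the linear regime, arXiv:2005.06617.
\bibitem{dam} P. Damaschke, Adaptive group testing with a constrained number of positive responses improved, {\em Discrete Appl. Math.} 205 (2016), 208--212.
\bibitem{dsm} P. Damaschke and A. Sheikh Muhammad, Randomized group testing both query-optimal and minimal adaptive, {\em Proc. SOFSEM 2012}.
\bibitem{dsw} P. Damaschke, A. Sheikh Muhammad and G. Wiener, Strict group testing and the set basis problem, {\em J. Combin. Theory Ser. A} 126 (2014), 70--91.
\bibitem{db} A. De Bonis, Constraining the number of positive responses in adaptive, non-adaptive, and two-stage group testing, {\em J. Comb. Optim.} 32 (2016); arXiv:1606.03200.
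\bibitem{dgv} A. De Bonis, L. Gasieniec and U. Vaccaro, Optimal two-stage algorithms for group testing problems, {\em SIAM J. Comput.} 34 (2005), 1253--1270.
\bibitem{dor} R. Dorfman, The detection of defective members of large populations, {\em Ann. Math. Statist.} 14 (1943), 436--440.
\bibitem{dh} D.-Z. Du and F. K. Hwang, {\em Combinatorial Group Testing and Its Applications}, 2nd ed., World Scientific, 2000.
\bibitem{dr} A. G. D'yachkov and V. V. Rykov, A survey of superimposed code theory, {\em Problems Control Inform. Theory} 12 (1983), 229--242.
\bibitem{dvps} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii and V. Yu. Shchukin, Bounds on the rate of disjunctive codes, {\em Probl. Inf. Transm.} 50 (2014), 27--56.
\bibitem{hyper} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii and V. Yu. Shchukin, On a hypergraph approach to multistage group testing problems, {\em Proc. IEEE ISIT 2016}; arXiv:1601.06704.
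\bibitem{eff} P. Erd\H{o}s, P. Frankl and Z. F\"uredi, Families of finite sets in which no set is covered by the union of $r$ others, {\em Israel J. Math.} 51 (1985), 79--89.
\bibitem{et} P. Erd\H{o}s and P. Tetali, Representations of integers as the sum of $k$ terms, {\em Random Structures Algorithms} 1 (1990), 245--261.
\bibitem{geb} O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett and N. Tan, Near optimal sparsity-constrained group testing: improved bounds and algorithms, arXiv:2004.11860.
\bibitem{kr} S. Kopparty and B. Rossman, The homomorphism domination exponent, {\em European J. Combin.} 32 (2011), 1097--1114.
\bibitem{sca} J. Scarlett, Noisy adaptive group testing: bounds and algorithms, arXiv:1803.05099.
\bibitem{sze} B. Szegedy, An information theoretic approach to Sidorenko's conjecture, arXiv:1406.6738.
\bibitem{vor} I. Vorobyev, A new algorithm for two-stage group testing, arXiv:1901.06740.
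\bibitem{vor3} I. Vorobyev, Optimal multistage group testing algorithm for 3 defectives, arXiv:2001.08005.
\end{thebibliography}

\end{document}
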